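# UNIFORM LENGTH AND ITERATION BOUNDS FOR THE NONLINEAR POWER-LIKE AND SVD-LIKE SCHEMES IN ENTANGLED RANK-1 APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Lin proved that their power-like and SVD-like schemes for bipartite rank-1 approximation converge for generic real positive definite matrices. This paper removes the genericity and makes the convergence quantitative, with an explicit constant that depends only on the dimensions. For every real or complex positive semidefinite matrix of norm one, and every starting point with positive objective value, this constant bounds the sum of all residuals of either scheme. A tolerance $\delta$ is therefore met in $O(1/\delta)$ steps, uniformly in the data. The power-like iterates converge, for any number of subsystems. For positive definite matrices of condition number at most $\kappa$, both schemes converge along paths of length $O(\sqrt\kappa)$. For real $m\times n$ systems with $n\ge m\ge9$ and $\kappa\ge7$, the worst-case length of the power-like scheme is shown to be $\sqrt\kappa\binom{m+n}{m}^{\Theta(1)}$, up to absolute factors. The worst-case iteration count of either scheme is likewise $\delta^{-1}\binom{m+n}{m}^{\Theta(1)}$ as $\delta\to0$.

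**Key words.** entanglement, rank-1 approximation, nonlinear eigenvalue problem, nonlinear singular value problem, path length, iteration complexity

**AMS subject classifications.** 65F10, 65H10, 15A69, 14P10, 90C26

## 1. Introduction

Approximating a quantum state by separable states is one way to measure its entanglement. Algorithms for this task call a rank-1 solver many times, each time with a different matrix over which the user has little control. A convergence theory for the solver is thus most informative if it has no exceptional matrices and if its constants do not change from one call to the next. This paper develops such a theory for the two solvers of Chu and Lin [4].

### 1.1. Basic problem

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and consider $k\ge2$ subsystems $\mathbb F^{n_1},\dots,\mathbb F^{n_k}$ with all $n_i\ge2$. Let $n$ be the real dimension of the largest subsystem and $m$ the sum of the real dimensions of the others. The setting of [4] is $k=2$ and $\mathbb F=\mathbb R$, which we call a real $m\times n$ system. Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise.

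Denote by $\mathcal S\subset\mathbb R^{m+n}$ the product of the $k$ unit spheres. Given a Hermitian positive semidefinite matrix $A\neq0$ on the tensor product space, put

$$
w(z):=x_1\otimes\cdots\otimes x_k,\qquad \lambda(z):=w(z)^*Aw(z),\qquad z=(x_1,\dots,x_k)\in\mathcal S .
$$

The multiple of $ww^*$ nearest to $A$ in the Frobenius norm is $\lambda ww^*$, and the best such approximation is found by maximizing $\lambda$.

As a function of $x_i$ alone, $\lambda(z)=x_i^*\mathscr A_i(z)x_i$, where the positive semidefinite matrix $\mathscr A_i(z)$ depends only on the other factors. Define the residuals

$$
r_i(z):=\|\mathscr A_i(z)x_i-\lambda(z)x_i\|,\qquad r(z):=\Big(\sum_{i=1}^k r_i(z)^2\Big)^{1/2}.
$$

The gradient of $\lambda$ on $\mathcal S$ has norm $2r$. A residual of this kind is the stopping test in [4, section 4].

### 1.2. Related convergence results

For real positive definite $A$, Theorem 2.6 of [4] gives convergence of the power-like scheme under Condition P, which says that the critical points are finite in number. Theorem 3.10 of [4] gives convergence of the SVD-like scheme when the computed singular values increase strictly and Condition S holds. That condition also requires a simple dominant singular value at each critical point. Real multipartite systems are studied in [11], and an alternating power method for biquadratic forms appears in [15].

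For related methods, genericity has been removed by the Łojasiewicz inequality [1]. Uschmajew [14] did so for the higher-order power method, and Hu and Li [8] obtained an explicit eventual sublinear rate and generic linear convergence. For biquadratic optimization, see [13] and the explicit rate exponent of Chen, Chen, and Qi [3]. The same technique would remove Conditions P and S. Its estimates, however, involve constants and neighborhoods that depend on the data in an unspecified way. Josz [10] bounds the lengths of gradient descent sequences uniformly over starting points, for a fixed definable function. The usual bound that is uniform in the data comes from summing squared residuals and allows $O(\delta^{-2})$ steps.

The work closest to ours concerns continuous time. D'Acunto and Kurdyka [5, 6] bound the length of polynomial gradient trajectories in terms of degree and dimension. They compare a trajectory with the *talweg*, a curve on which the gradient is smallest within each level set; see also [2]. Lemma 2.3 below adapts their idea. Their bounds are exponential in the total dimension. To obtain a bound polynomial in $n$, we keep the Lagrange equations linear in the largest factor, a device familiar from the study of quadratic maps [7].

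### 1.3. Uniform bounds

Our estimates use the constants

$$
q:=2m+k+1,\qquad \beta:=(8k-8)^q\binom{n+q}{q},\qquad \Gamma:=13k(m+n)\beta. \tag{1.1}
$$

For positive semidefinite $A$ and $\lambda(z^{[0]})>0$, both schemes satisfy $\sum_p r(z^{[p]})\le k\Gamma\|A\|$. The power-like iterates converge and travel a distance of at most $\Gamma(\|A\|/\lambda(z^{[0]}))^{1/2}$. If $A$ is positive definite with condition number $\kappa$, this distance is at most $\Gamma\sqrt\kappa$, and the bipartite SVD-like iterates travel at most $2\Gamma\sqrt\kappa$.

The factor $\sqrt\kappa$ has no counterpart for the gradient flow or the conventional power method, whose lengths are bounded in terms of the dimension alone. We show that it is nevertheless attained by the power-like scheme, already for real $5\times5$ systems.

The paper is arranged as follows. Section 2 treats the power-like scheme and develops the main estimate. Section 3 applies that estimate to the SVD-like scheme. Section 4 constructs the examples that give the lower bounds.

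## 2. Nonlinear eigenvalue formulation

The critical points of $\lambda$ on $\mathcal S$ are the solutions of

$$
\mathscr A_i(z)x_i=\lambda(z)x_i,\qquad i=1,\dots,k. \tag{2.1}
$$

For a sequence $\{z^{[p]}\}\subset\mathcal S$, we abbreviate

$$
w^{[p]}:=w(z^{[p]}),\quad \lambda_p:=\lambda(z^{[p]}),\quad E_p:=\lambda_{p+1}-\lambda_p,\quad \Delta z^{[p]}:=z^{[p+1]}-z^{[p]} .
$$

### 2.1. Power-like iteration

One sweep takes $z^{[p]}$ to $z^{[p+1]}$ through the successive replacements

$$
x_j\leftarrow\frac{\mathscr A_j(z)x_j}{\|\mathscr A_j(z)x_j\|},\qquad j=1,\dots,k, \tag{2.2}
$$

where $z$ always holds the latest factors. For $k=2$, this is scheme (2.9) of [4]. The gain in one sweep controls both the step and the residual. It is essential that the second of these estimates does not involve $\lambda_0$.

**Lemma 2.1.** *Suppose that $A$ is positive semidefinite and $\lambda_0>0$. Then (2.2) is well defined, and*

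$$
\lambda_p\|\Delta z^{[p]}\|^2\le E_p,\qquad r(z^{[p]})^2\le k^2\|A\|E_p. \tag{2.3}
$$

*Proof.* Scale $A$ so that $\|A\|=1$. Consider one replacement $z\to z'$ in the $j$th factor, with $\lambda(z)>0$. Put $M:=\mathscr A_j(z)$, $\nu:=\|Mx_j\|\ge\lambda(z)$, and $\Delta:=x_j'-x_j$. Since $Mx_j=\nu x_j'$, the gain is

$$
e:=\lambda(z')-\lambda(z)=\Delta^*M\Delta+2\operatorname{Re}\Delta^*Mx_j=\Delta^*M\Delta+\nu\|\Delta\|^2. \tag{2.4}
$$

Hence $\lambda$ stays positive, and summing over a sweep gives the first inequality.

The Cauchy–Schwarz inequality for $M$ gives $\nu^2=|x_j'^*Mx_j|^2\le\lambda(z)\lambda(z')$. Therefore

$$
\lambda(z)\le\nu\le\lambda(z'),\qquad r_j(z)^2=\nu^2-\lambda(z)^2\le e. \tag{2.5}
$$

Now let $i\ne j$. The number $r_i(z)$ is the maximum of $\operatorname{Re}\eta^*\mathscr A_i(z)x_i$ over unit vectors $\eta$ with $\eta^*x_i=0$. Let $v,v'$ be obtained from $w:=w(z)$ and $w':=w(z')$ by putting $\eta$ in place of $x_i$. Then

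$$
v^*Aw=v'^*Aw'-v'^*A(w'-w)-(v'-v)^*Aw .
$$

Because $A^2\preceq A$, we have $\|A(w'-w)\|^2\le\Delta^*M\Delta$ and $\|Aw\|^2\le\lambda(z)\le\nu$. Also, $\|v'-v\|=\|\Delta\|$. By (2.4),

$$
r_i(z)\le r_i(z')+\sqrt{\Delta^*M\Delta}+\sqrt\nu\,\|\Delta\|\le r_i(z')+\sqrt{2e}.
$$

Let $e_1,\dots,e_k$ be the gains within the sweep. Applying the last inequality $i-1$ times and then (2.5), we obtain

$$
r_i(z^{[p]})\le\sqrt{e_i}+\sum_{j<i}\sqrt{2e_j}\le\sqrt{(2i-1)E_p}.
$$

The second inequality in (2.3) follows from $\sum_i(2i-1)=k^2$. ∎

### 2.2. Convergence analysis

It is immediate that $\sum E_p\le\|A\|$. Our goal is to bound $\sum\sqrt{E_p}$.

We use the two-homogeneous Bézout theorem [12]. It states that $q'+n$ polynomial equations in $(\xi,y)\in\mathbb C^{q'}\times\mathbb C^n$, of degrees at most $a_j$ in $\xi$ and $b_j$ in $y$, have no more isolated solutions than the coefficient of $s^{q'}t^n$ in $\prod_j(a_js+b_jt)$. A solution is called nonsingular if the Jacobian there is invertible.

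**Lemma 2.2.** *Let $q'\le q$. Consider $q'+n$ polynomial equations in $(\xi,y)\in\mathbb R^{q'}\times\mathbb R^n$, each of degree at most $4k-4$ in $\xi$. Suppose that $n$ of them have degree at most one in $y$ and the rest have degree at most two in $y$. Then there are at most $\beta$ nonsingular solutions.*

*Proof.* Nonsingular solutions are isolated over $\mathbb C$. With $a=4k-4$, the polynomial $(as+t)^n(as+2t)^{q'}$ is dominated coefficientwise by $2^{q'}(as+t)^{n+q'}$. The relevant coefficient of the latter is $(2a)^{q'}\binom{n+q'}{q'}\le\beta$. ∎

In the next two lemmas we work in real coordinates. A real polynomial $f$ on $\mathbb R^{m+n}$ is called *multiquadratic* if it is homogeneous of degree two in each of the $k$ factors. The function $\lambda$ is multiquadratic over either field. We write $\nabla f$ for the Euclidean gradient and $\operatorname{grad}f$ for the gradient on $\mathcal S$.

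**Lemma 2.3.** *Let $f$ be multiquadratic, and let $R$ be the set of regular values of $f|_{\mathcal S}$ that lie in $f(\mathcal S)$. Put $g(t):=\min\{\|\operatorname{grad}f(z)\|:z\in\mathcal S,\ f(z)=t\}$. Then*

$$
\int_R\frac{dt}{g(t)}\le2(m+n)\beta .
$$

*Proof.* The function $g$ is lower semicontinuous, hence measurable. Put $G:=\|\nabla f\|^2$. By Euler's identity, $G=\|\operatorname{grad}f\|^2+4kf^2$ on $\mathcal S$. Define $F:\mathcal S\times\mathbb R\times\mathbb R^k\to\mathbb R^{m+n}$ by

$$
F(z,\mu,\alpha):=\nabla G(z)-\mu\nabla f(z)-(\alpha_1x_1,\dots,\alpha_kx_k).
$$

Its domain has dimension $m+n+1$. By Sard's theorem, $F$ has regular values $a$ arbitrarily close to zero. For such $a$, the set $\mathcal C:=F^{-1}(a)$ is a smooth curve, possibly disconnected.

For $t\in R$, take a minimizer of $G(z)-a^\top z$ on the level set $f=t$ in $\mathcal S$. By the Lagrange multiplier rule, it is the $z$-component of a point of $\mathcal C$. Comparing it with a minimizer of $G$ on the same level set shows that it satisfies

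$$
\|\operatorname{grad}f(z)\|\le g_a(t):=\big(g(t)^2+2\sqrt k\,\|a\|\big)^{1/2}.
$$

Let $\mathcal C'$ be the part of $\mathcal C$ where $f\in R$ and $\|\operatorname{grad}f\|\le g_a(f)$. We have shown that $f$ maps $\mathcal C'$ onto $R$. The one-dimensional area formula, used first for $f$ and then for each real coordinate $z_j$, yields

$$
\int_R\frac{dt}{g_a(t)}\le\int_{\mathcal C'}\frac{|df|}{g_a(f)}\le\int_{\mathcal C}\|dz\|\le\sum_{j=1}^{m+n}\int_{-1}^1\#\big(\mathcal C\cap\{z_j=c\}\big)\,dc. \tag{2.6}
$$

Almost every $c$ is a regular value of $z_j$ on $\mathcal C$. The points counted in (2.6) are then nonsingular solutions of the square system

$$
F=a,\qquad \|x_i\|^2=1\quad(i=1,\dots,k),\qquad z_j=c .
$$

To count them, write $z=(x,y)$, where $y\in\mathbb R^n$ is the largest factor and $x\in\mathbb R^m$ collects the others. Then $f=y^\top M(x)y$ with $M(x)$ symmetric and of degree $2k-2$. Add the unknown $u\in\mathbb R^m$ and the equations $u=\nabla_xf$, and replace $\nabla G$ in $F$ by

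$$
2\begin{bmatrix}\nabla^2_{xx}f&\nabla^2_{xy}f\\ \nabla^2_{yx}f&2M(x)\end{bmatrix}\begin{bmatrix}u\\2M(x)y\end{bmatrix}.
$$

Nonsingularity is preserved, since eliminating $u$ restores the original system.

The vector $\xi:=(x,u,\mu,\alpha)$ has $q$ entries, and all equations have degree at most $4k-4$ in $\xi$. The last $n$ components of $F=a$ have degree at most one in $y$. The other $q$ equations have degree at most two in $y$. By Lemma 2.2, the right side of (2.6) is at most $2(m+n)\beta$. Letting $a\to0$ and applying Fatou's lemma completes the proof. ∎

A discrete iteration visits only countably many levels, whereas Lemma 2.3 integrates over all of them. We fill the gaps with short arcs of the gradient flow. These arcs need not lead to the next iterate, so the result applies to any sequence with sufficient gain.

**Lemma 2.4.** *Suppose that $A\neq0$ is positive semidefinite and that $\{z^{[p]}\}\subset\mathcal S$ satisfies $r(z^{[p]})^2\le k^2\|A\|E_p$ for all $p$. Then*

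$$
\sum_{p\ge0}\sqrt{E_p}\le\Gamma\sqrt{\|A\|}. \tag{2.7}
$$

*Proof.* Assume $\|A\|=1$, so that $0\le E_p\le1$. Along a unit-speed geodesic of $\mathcal S$ we have $\ddot x_i=-\|\dot x_i\|^2x_i$. Both $\|\dot w\|^2$ and $\|\ddot w\|$ are therefore at most $(\sum_i\|\dot x_i\|)^2\le k$. It follows that the Hessian of $\lambda$ on $\mathcal S$ has norm at most $4k$.

Fix a finite set $\mathcal I$ of indices with $E_p>0$. For real symmetric matrices $Q_i$, consider the multiquadratic polynomial

$$
f:=\lambda+\sum_i(x_i^\top Q_ix_i)\prod_{j\ne i}\|x_j\|^2 .
$$

At each point of $\mathcal S$, the gradients of the added terms fill the tangent space as the $Q_i$ vary. By parametric transversality, $f|_{\mathcal S}$ has only nondegenerate critical points for almost all $(Q_1,\dots,Q_k)$. These points give nonsingular solutions of

$$
\nabla f=(\alpha_1x_1,\dots,\alpha_kx_k),\qquad \|x_i\|^2=1\quad(i=1,\dots,k).
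$$

By Lemma 2.2 with $\xi=(x,\alpha)$, there are at most $\beta$ of them.

The compact intervals $[\lambda_p,\lambda_p+E_p/2]$, $p\in\mathcal I$, are pairwise disjoint. We may thus choose such $Q_i$ so small that

- the intervals $J_p:=[f(z^{[p]}),f(z^{[p]})+E_p/2]$, $p\in\mathcal I$, are pairwise disjoint;
- $\|\operatorname{grad}f(z^{[p]})\|^2\le5k^2E_p$ for $p\in\mathcal I$;
- the Hessian of $f$ on $\mathcal S$ has norm at most $5k$.

At most $\beta$ of the intervals $J_p$ contain a critical value of $f$. The corresponding indices contribute at most $\beta$ to $\sum_{\mathcal I}\sqrt{E_p}$.

For any other $p\in\mathcal I$, solve $\dot z=\operatorname{grad}f/\|\operatorname{grad}f\|^2$ from $z^{[p]}$. Along the solution, $f$ increases at unit rate. Since the compact set $\mathcal S\cap f^{-1}(J_p)$ contains no critical point, the solution crosses every level in $J_p$. Moreover, $\frac d{dt}\|\operatorname{grad}f\|^2\le10k$. Hence

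$$
g(t)^2\le5k^2E_p+5kE_p\le9k^2E_p\quad(t\in J_p),\qquad\text{so}\qquad \int_{J_p}\frac{dt}{g(t)}\ge\frac{\sqrt{E_p}}{6k}.
$$

Lemma 2.3 now gives $\sum_{\mathcal I}\sqrt{E_p}\le\beta+12k(m+n)\beta\le\Gamma$. Since $\mathcal I$ is arbitrary, (2.7) follows. ∎

We can now strengthen [4, Theorem 2.6].

**Theorem 2.5.** *Let $A$ be positive semidefinite over $\mathbb R$ or $\mathbb C$, let $k\ge2$, and suppose that $\lambda(z^{[0]})>0$. Then the iterates of (2.2) converge to a solution of (2.1), and*

$$
\sum_{p\ge0}\|\Delta z^{[p]}\|\le\Gamma\sqrt{\frac{\|A\|}{\lambda(z^{[0]})}},\qquad \sum_{p\ge0}r(z^{[p]})\le k\Gamma\|A\| . \tag{2.8}
$$

*In particular, for each $\delta>0$, at most $k\Gamma/\delta$ iterates have residual greater than $\delta\|A\|$. If $A$ is positive definite with condition number $\kappa$, the first sum is at most $\Gamma\sqrt\kappa$ for every starting point.*

*Proof.* Lemmas 2.1 and 2.4 give (2.8). The first bound shows that the iterates form a Cauchy sequence. The second shows that $r$ vanishes at the limit and gives the count. For the last assertion, $\lambda(z^{[0]})$ is at least the smallest eigenvalue of $A$. ∎

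The rank-1 approximants $X_p:=\lambda_pw^{[p]}w^{[p]*}$ obey a bound free of conditioning. Indeed, $\|w'w'^*-ww^*\|_F\le\sqrt2\|w'-w\|\le\sqrt{2k}\|z'-z\|$, so (2.3) and (2.7) give

$$
\sum_p\|X_{p+1}-X_p\|_F\le\sum_p\big(E_p+\sqrt{2k\lambda_pE_p}\big)\le(1+\sqrt{2k}\,\Gamma)\|A\| .
$$

## 3. Nonlinear singular value formulation

From now on $k=2$ and $z=(x,y)$. For a vector $v$ in the tensor product space, the maximum of $\operatorname{Re}(x\otimes y)^*v$ over $\mathcal S$ is the largest singular value of the matrix obtained by reshaping $v$. The maximizers correspond to its dominant singular vector pairs.

### 3.1. SVD-type iteration

Scheme (3.9) of [4] can therefore be written as

$$
z^{[p+1]}\in\operatorname*{arg\,max}_{z\in\mathcal S}\ \operatorname{Re}\,w(z)^*Aw^{[p]} . \tag{3.1}
$$

When the dominant singular value is multiple, any maximizer is allowed.

Replacing $(x,y)$ by $(cx,\bar cy)$ with $|c|=1$ does not change $w$. We use this freedom to require $x^{[p]*}x^{[p+1]}\ge0$. The convention in [4] instead makes the first entry of $x^{[p+1]}$ positive. It produces the same vectors $w^{[p]}$ but is discontinuous where that entry vanishes.

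**Lemma 3.1.** *Suppose that $A$ is positive semidefinite, and put $\Delta w:=w^{[p+1]}-w^{[p]}$. The iterates of (3.1) satisfy*

$$
\Delta w^*A\,\Delta w\le E_p,\qquad r(z^{[p]})^2\le2\lambda_pE_p,\qquad\|\Delta z^{[p]}\|\le2\|\Delta w\| . \tag{3.2}
$$

*Proof.* Let $\sigma$ be the maximum in (3.1). Then $\sigma\ge\lambda_p$ and $E_p=\Delta w^*A\,\Delta w+2(\sigma-\lambda_p)$, which proves the first inequality.

Varying only one factor of $z^{[p]}$ shows that $\sigma^2\ge\lambda_p^2+r_i(z^{[p]})^2$ for $i=1,2$. The Cauchy–Schwarz inequality for $A$ gives $\sigma^2\le\lambda_p\lambda_{p+1}$. Together these prove the second inequality.

Finally, $\|\Delta w\|^2=2-2ab$, where $a:=x^{[p]*}x^{[p+1]}\ge0$ and $b:=\operatorname{Re}y^{[p]*}y^{[p+1]}$. If $ab>0$, then $a,b\ge ab$, so $\|\Delta z^{[p]}\|^2=4-2a-2b\le2\|\Delta w\|^2$. Otherwise, $\|\Delta z^{[p]}\|^2\le8\le4\|\Delta w\|^2$. ∎

### 3.2. Convergence analysis

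Lemma 2.4 requires no continuity of the iteration map. It therefore improves [4, Theorem 3.10] without any assumption on singular value gaps.

**Theorem 3.2.** *Let $A\ne0$ be positive semidefinite over $\mathbb R$ or $\mathbb C$. Every sequence generated by (3.1) satisfies*

$$
\sum_{p\ge0}r(z^{[p]})\le2\Gamma\|A\| .
$$

*If $A$ is positive definite with condition number $\kappa$, then, with the normalization above,*

$$
\sum_{p\ge0}\|\Delta z^{[p]}\|\le2\Gamma\sqrt\kappa ,
$$

*and the iterates converge to a point $\hat z$ that maximizes $\operatorname{Re}w(z)^*Aw(\hat z)$ over $z\in\mathcal S$.*

*Proof.* By the second inequality in (3.2), Lemma 2.4 applies, and the residual bound follows. If $A$ has smallest eigenvalue $a_0>0$, the other two inequalities give $\|\Delta z^{[p]}\|\le2\sqrt{E_p/a_0}$. The length bound now follows from (2.7). Passing to the limit in (3.1) proves the last assertion. ∎

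Definiteness cannot simply be dropped from the second part. If $A=vv^\top$ with $v=e_1\otimes e_1+e_2\otimes e_2$, then $w^{[p]}=u_p\otimes u_p$ obeys (3.1) for arbitrary unit vectors $u_p\in\mathbb R^2$.

## 4. Worst-case examples

We now examine the sharpness of these bounds for real bipartite systems. Both examples confine the iterates near a long torus. Building a long valley by repeated multiplication of frequencies is the idea behind the Chebyshev examples in [6] and Nesterov's Chebyshev–Rosenbrock function [9]. We realize it with bilinear equations and add a second angle, which will detect the condition number.

### 4.1. A torus defined by bilinear equations

Fix integers $h\ge0$ and $d\ge2$, and put

$$
D:=d^h,\qquad F_1:=\{1,d,\dots,d^h\},\qquad F_2:=\{1\}\cup\{jd^i:0\le i<h,\ 2\le j\le d\}.
$$

Identifying $\mathbb C$ with $\mathbb R^2$, write

$$
x=\big(x_0,\xi_\star,(\xi_a)_{a\in F_1}\big),\qquad y=\big(y_0,\eta_\star,(\eta_a)_{a\in F_2}\big),
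$$

where $x_0,y_0$ are real and the other entries are complex. The real dimensions are $2h+5$ and $2h(d-1)+5$. An example of this size embeds in every system with

$$
m\ge2h+5,\qquad n\ge2h(d-1)+5. \tag{4.1}
$$

To embed it, let $A$ act on the orthogonal complement of the smaller tensor product space as multiplication by one of its eigenvalues. The iterates, residuals, norm, and condition number are unchanged.

Let $(s,\theta)\in(\mathbb R/2\pi\mathbb Z)^2$ act by multiplying $\xi_a,\eta_a$ by $e^{\imath as}$ and $\xi_\star,\eta_\star$ by $e^{\imath\theta}$. This action multiplies each of the real-bilinear forms

$$
\begin{aligned}
&\xi_ay_0-x_0\eta_a, &&a\in F_1\cup\{\star\},\\
&\xi_a\eta_{ja}-x_0\eta_{(j+1)a}, &&a\in F_1\setminus\{D\},\ 1\le j<d,\\
&\operatorname{Re}(\xi_a\bar\eta_a)-x_0y_0, &&a\in\{1,\star\},
\end{aligned} \tag{4.2}
$$

by a number of modulus one. Collect their real and imaginary parts in a vector $L(x\otimes y)$, and set $W:=L^\top L$ and $\psi(z):=w^\top Ww$. Then $W$ commutes with the action, and $\psi$ is invariant.

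If $x_0=y_0=1$, the forms (4.2) vanish exactly when $|\xi_1|=|\xi_\star|=1$, $\eta_\star=\xi_\star$, and every coordinate with numerical index $a$ equals $\xi_1^a$. The zeros of $\psi$ in $\mathcal S\cap\{x_0,y_0>0\}$ thus form the torus $Z$ given by

$$
x=P^{-1/2}\big(1,e^{\imath\theta},(e^{\imath as})_{a\in F_1}\big),\qquad y=Q^{-1/2}\big(1,e^{\imath\theta},(e^{\imath as})_{a\in F_2}\big),
$$

where $P:=h+3$ and $Q:=h(d-1)+3$. Its metric is

$$
\gamma^2ds^2+(P^{-1}+Q^{-1})\,d\theta^2,\qquad\text{with a constant }\gamma\ge D/\sqrt P. \tag{4.3}
$$

Let $z_\circ\in Z$ be the point with $s=\pi/2$ and $\theta=0$.

The motion will be driven by $\phi(z):=x_0\operatorname{Re}\xi_1\,\|y\|^2=w^\top Bw$, where $B$ is symmetric and $\|B\|=1/2$. This function is invariant under the $\theta$-rotation and equals $P^{-1}\cos s$ on $Z$. Let $Y$ be the vector field generating the $s$-rotation, so that $\|Y\|=\gamma$ on $Z$. Whenever $\lambda$ is an invariant function plus $\varepsilon\phi$, we have

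$$
d\lambda(Y)=-\varepsilon\,x_0\operatorname{Im}\xi_1\qquad\text{on }\mathcal S. \tag{4.4}
$$

In particular, for $\varepsilon>0$, every critical point satisfies $x_0\operatorname{Im}\xi_1=0$.

**Lemma 4.1.** *For each small $\varepsilon>0$, let a finite or infinite sequence in $\mathcal S$ start at $z_\circ$. Suppose that*

- *$\psi=O(\varepsilon)$ uniformly along these sequences;*
- *the sum of the squared step lengths is $O(\varepsilon)$;*
- *the total lengths are bounded independently of $\varepsilon$.*

*Then the sequences approach $Z$ uniformly as $\varepsilon\to0$. Moreover, every sequence of values $\varepsilon\to0$ has a subsequence along which the polygonal paths, endpoints included, converge uniformly to a Lipschitz curve in $Z$. The length of this curve is at most the lower limit of their lengths, and line integrals of any fixed smooth one-form converge.*

*Proof.* Choose $\rho>0$ so that the only zeros of $\psi$ in $\mathcal S$ within distance $2\rho$ of $Z$ are the points of $Z$. For $0<\rho'<\rho$, the function $\psi$ is bounded away from zero on the shell $\rho'\le\operatorname{dist}(z,Z)\le2\rho$ in $\mathcal S$. For small $\varepsilon$, the sequence cannot enter this shell, and its steps are too short to cross it. This proves the first assertion.

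Parametrize the polygons on $[0,1]$ at constant speed. They are uniformly Lipschitz. Hence a subsequence converges uniformly, with derivatives converging weakly in $L^2$. The statements about lengths and integrals follow. ∎

### 4.2. Dependence on the tolerance and the dimensions

In the first example, $Z$ is a ridge with a gentle slope.

**Theorem 4.2.** *Assume (4.1), and consider either (2.2) or (3.1). For every sufficiently small $\delta>0$, there are a real positive definite $A$ of condition number at most $2$ and a starting point such that*

$$
\sum_p\|\Delta z^{[p]}\|\ge\frac{d^h}{\sqrt{h+3}},\qquad r(z^{[p]})>\delta\|A\|\quad\text{for all }p<\frac{d^h}{144\,\delta\sqrt{h+3}} .
$$

*Proof.* Take $A:=I-W/(4\|W\|)+\varepsilon B$ and $z^{[0]}:=z_\circ$. For $\varepsilon\le1/6$, the spectrum of $A$ lies in $[2/3,4/3]$. By (2.3) or (3.2), we have $\|\Delta z^{[p]}\|^2\le6E_p$.

Since $1=\lambda_0\le\lambda_p\le1+\varepsilon/2-\psi(z^{[p]})/(4\|W\|)$, the first two hypotheses of Lemma 4.1 hold. Theorems 2.5 and 3.2 supply the third and show that the iterates converge to a critical point. By (4.4), there is a first index $N$ at which $x_0\operatorname{Im}\xi_1\le1/(2P)$.

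Apply Lemma 4.1 to $z^{[0]},\dots,z^{[N]}$. Every limit curve runs from $s=\pi/2$ to a point with $\sin s\le1/2$, so its length is at least $\pi\gamma/3>\gamma$. Thus, for all small $\varepsilon$,

$$
\sum_{p<N}\|\Delta z^{[p]}\|\ge\gamma .
$$

For small $\varepsilon$ we also have $\phi\le2/P$ and $\|Y\|\le2\gamma$ at these iterates. Consequently,

$$
\sum_{p<N}\|\Delta z^{[p]}\|^2\le6(\lambda_N-1)\le12\varepsilon/P ,
$$

and the Cauchy–Schwarz inequality gives $N\ge\gamma^2P/(12\varepsilon)$.

For $p<N$, equation (4.4) gives $2r(z^{[p]})\|Y\|>\varepsilon/(2P)$, so $r(z^{[p]})>\varepsilon/(8P\gamma)$. Now set $\varepsilon:=12P\gamma\delta$. Then $N\ge\gamma/(144\delta)$, and $r(z^{[p]})>3\delta/2\ge\delta\|A\|$ for $p<N$. The bound on $\gamma$ in (4.3) finishes the proof. ∎

### 4.3. Dependence on the condition number

Consider first the conventional power method for a real positive definite matrix of order $n$ with eigenvalues $\mu_i$. In an eigenbasis, the $j$th coordinate of the $p$th iterate has constant sign and square $c_j^2/\sum_ic_i^2(\mu_i/\mu_j)^{2p}$, where the $c_i$ are the initial coordinates. The denominator is convex in $p$, so each coordinate has total variation at most two. The path length is at most $2n$, whatever the conditioning.

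The nonlinear scheme behaves differently. In the next example, $\lambda$ is invariant under the $\theta$-rotation, yet updating the factors one after the other forces a rapid drift in $\theta$.

**Theorem 4.3.** *Assume (4.1), and let $\kappa\ge7$. There are a real positive definite $A$ of condition number at most $\kappa$ and a starting point for which the iterates of (2.2) satisfy*

$$
\sum_p\|\Delta z^{[p]}\|>\frac{\sqrt\kappa\;d^h}{2(hd+7)\sqrt{h+3}} . \tag{4.5}
$$

*Proof.* Put $K:=\sqrt\kappa/2$ and define

$$
\ell(x,y):=K\operatorname{Im}(\xi_D\bar\eta_D)-\operatorname{Im}(\xi_\star\bar\eta_\star)=v^\top(x\otimes y).
$$

This bilinear form is invariant under the torus action and vanishes on $Z$. Also, $\|v\|^2=2K^2+2$. Take

$$
A:=A_0+\varepsilon B,\qquad A_0:=I+vv^\top+\tau W .
$$

Since $1+\|v\|^2=3+\kappa/2<\kappa$, for small $\tau,\varepsilon>0$ we have $A\succeq I/2$, and the condition number is less than $\kappa$. We shall fix a small $\tau$ and then let $\varepsilon\to0$. Constants in $O(\cdot)$ may depend on $h,d,\kappa,\tau$.

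*Step 1: the orbit.* Each $\mathscr A_j$ is invertible and independent of the $j$th factor, so a sweep is a bijection of $\mathcal S$. Consider the sequence of successive preimages of $z_\circ$. Along it,

$$
1-\varepsilon/2\le\lambda=1+\ell^2+\tau\psi+\varepsilon\phi\le1 . \tag{4.6}
$$

Hence $\psi=O(\varepsilon)$, and by (2.3) the squared step lengths sum to $O(\varepsilon)$.

Every finite segment, read in reverse, is an orbit segment of (2.2). By Theorem 2.5, the whole sequence has length at most $\Gamma\sqrt\kappa$ and summable residuals. It therefore converges to a critical point, where $x_0\operatorname{Im}\xi_1=0$. Lemma 4.1 produces a limit curve $\zeta$ in $Z$ from $z_\circ$ to a point with $\sin s=0$. In particular,

$$
\Big|\int_\zeta ds\Big|\ge\frac\pi2 . \tag{4.7}
$$

*Step 2: a constraint on the limit curve.* On either factor, let $J$ be the skew-symmetric map that multiplies the $\star$ coordinate by $\imath$ and annihilates the others. Put

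$$
H(x,y):=(x\otimes Jy)^\top A(x\otimes y)=(Jy)^\top\mathscr A_2(x)y .
$$

Invariance of $\lambda$ under the $\theta$-rotation means that $(Jx)^\top\mathscr A_1(y)x+H(x,y)=0$.

For a sweep $(x,y)\to(x',y')$, write $\mathscr A_1(y)x=\nu_1x'$ and $\mathscr A_2(x')y=\nu_2y'$. Since $(Jx)^\top x=(Jy)^\top y=0$, we obtain the exact identity

$$
\nu_1(Jx)^\top(x'-x)+\nu_2(Jy)^\top(y'-y)-\big[H(x',y)-H(x,y)\big]=0. \tag{4.8}
$$

By (2.5) and (4.6), both $\nu_1$ and $\nu_2$ are $1+O(\varepsilon)$.

Define $H_0$ like $H$ with $A_0$ in place of $A$, and consider the polynomial one-form

$$
\omega:=(Jx)^\top dx+(Jy)^\top dy-\nabla_xH_0^\top dx .
$$

By (4.8), the integral of $\omega$ over a step $\Delta z$ of our sequence is $O(\varepsilon\|\Delta z\|+\|\Delta z\|^2)$. Its integral over the whole polygon is thus $O(\varepsilon)$. It follows that $\int_\zeta\omega=0$.

*Step 3: the drift.* On $Z$ we have $\ell(x,y)=0$ and $W(x\otimes y)=0$. The identity matrix contributes nothing to $H_0$. Therefore

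$$
\nabla_xH_0^\top dx=\ell(x,Jy)\,\ell(dx,y)+\tau(x\otimes Jy)^\top W(dx\otimes y)\qquad\text{on }Z .
$$

The last term is invariant under the torus action, so it has constant coefficients in $ds$ and $d\theta$. Direct calculation on $Z$ gives

$$
(Jx)^\top dx=\frac{d\theta}P,\quad (Jy)^\top dy=\frac{d\theta}Q,\quad \ell(x,Jy)=\frac1{\sqrt{PQ}},\quad \ell(dx,y)=\frac{KD\,ds-d\theta}{\sqrt{PQ}} .
$$

Since $P+Q+1=hd+7$, there are constants $c_1,c_2$, depending only on $h$ and $d$, such that

$$
PQ\,\omega=(hd+7+\tau c_1)\,d\theta-(KD+\tau c_2)\,ds\qquad\text{on }Z .
$$

If $\tau$ was fixed small enough, then $\int_\zeta\omega=0$, (4.7), and $\pi/2>3/2$ imply

$$
\Big|\int_\zeta d\theta\Big|\ge\frac{3KD}{2(hd+7)} .
$$

By (4.3), the length of $\zeta$ is at least $3/2$ times the right side of (4.5). Hence, for some small $\varepsilon$, a finite segment of the sequence of preimages is longer than that right side. Starting (2.2) at the far end of this segment proves the theorem. ∎

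The choice $h=0$ shows that the order $\sqrt\kappa$ in Theorem 2.5 is attained whenever $m,n\ge5$. Finite orbit segments of (2.2) depend continuously on the positive definite matrix and the starting point. Thus (4.5) holds on an open set of data, and no genericity assumption can lower the order.

We conclude by comparing the upper and lower bounds. For a real $m\times n$ system, let $\mathcal L(\kappa)$ be the supremum of the path length of (2.2) over all starting points and all positive definite matrices of condition number at most $\kappa$. For either scheme, let $\mathcal N(\delta)$ be the supremum of the first index $p$ with $r(z^{[p]})\le\delta\|A\|$, over all positive semidefinite matrices and starting points with $\lambda_0>0$.

**Corollary 4.4.** *There are absolute constants $c,C>0$ such that, for $n\ge m\ge9$, $\kappa\ge7$, and $\mathcal B:=\binom{m+n}m$,*

$$
c\,\mathcal B^{c}\sqrt\kappa\le\mathcal L(\kappa)\le\mathcal B^{C}\sqrt\kappa,\qquad c\,\mathcal B^c\le\liminf_{\delta\to0}\delta\mathcal N(\delta)\le\sup_{\delta>0}\delta\mathcal N(\delta)\le\mathcal B^C .
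$$

*Proof.* Here $\Gamma=26(m+n)8^{2m+3}\binom{n+2m+3}{n}$. We have $\mathcal B\ge\max\{2^m,m+n\}$ and $\binom{n+2m+3}n\le\binom{n+3m}{n}\le\mathcal B^3$. Thus $2\Gamma\le\mathcal B^C$, and the upper bounds follow from Theorems 2.5 and 3.2.

For the lower bounds, choose $h:=\lfloor(m-5)/2\rfloor$ and $d:=1+\lfloor(n-5)/(2h)\rfloor$. Then (4.1) holds, $h\ge\max\{2,m/5\}$, and $d\ge\max\{2,n/m\}$. Hence $\mathcal B\le(2ed)^m\le d^{4m}\le d^{20h}$. For an absolute constant $c'>0$,

$$
\frac{d^h}{(hd+7)\sqrt{h+3}}\ge\frac{d^{h/2}}{(h+4)^{3/2}}\ge c'd^{h/4}\ge c'\mathcal B^{1/80}.
$$

Theorems 4.2 and 4.3 now apply. ∎

## 5. Conclusion

The generic convergence theorems of [4] can be replaced by explicit estimates that need no genericity. For positive semidefinite data and a positive initial value, the sum of the residuals of either scheme is bounded by the norm of the matrix times a constant depending only on the dimensions. The power-like iterates then converge, for any number of real or complex subsystems. The SVD-like iterates converge whenever the matrix is positive definite.

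For real bipartite systems with $n\ge m\ge9$, the examples show that the order $1/\delta$ of the iteration count is exact and that the logarithm of the dimensional constant has the right order. They also show that the order $\sqrt\kappa$ of the power-like path length is exact.

These are worst-case statements about reaching critical points, and they do not assert global optimality. The exponents $c$ and $C$ in Corollary 4.4 are not matched. We also leave open whether the factor $\sqrt\kappa$ is needed for the SVD-like scheme, and whether it is needed for the power-like scheme when one subsystem has dimension less than five.
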